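# A Short Proof of the Iusem–Sosa Existence Theorem for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Sosa gave a necessary and sufficient condition for solvability of an equilibrium problem on a closed convex subset of a reflexive Banach space. Their bifunction is pseudomonotone, zero on the diagonal, upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. We prove their theorem, under the same assumptions, without any form of the Knaster–Kuratowski–Mazurkiewicz lemma. That lemma is replaced by an explicit estimate, proved by an induction whose step is a single convex combination. The only results quoted are textbook facts about the weak topology.

**Keywords:** Equilibrium problems, pseudomonotonicity, convex feasibility problems, elementary proofs.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. The *equilibrium problem* associated with $f:K\times K\to\mathbb R$ is

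$$\text{EP: find } x\in K \text{ with } f(x,y)\ge 0 \text{ for every } y\in K.$$

We work under the following assumptions, in which semicontinuity refers to the norm topology.

- **P1:** $f(x,x)=0$ for every $x\in K$.
- **P2:** Each function $f(x,\cdot)$ is convex and lower semicontinuous.
- **P3:** Each function $f(\cdot,y)$ is upper semicontinuous.
- **P4** (pseudomonotonicity): $f(x,y)\ge0$ implies $f(y,x)\le 0$.

Convex minimization problems, variational inequalities and games are the standard sources of equilibrium problems; see Blum and Oettli [3]. Iusem and Sosa [10] showed that, under P1–P4, solvability is decided by a condition at infinity.

- **P5:** Suppose that $\{x^k\}\subset K\setminus\{0\}$, that $\|x^k\|\to\infty$, and that $x^k/\|x^k\|$ converges weakly to a point $d$ with $f(y,y+d)\le0$ for every $y\in K$. Then there is a sequence $\{u^k\}\subset K$ such that $\|u^k\|<\|x^k\|$ and $f(x^k,u^k)\le0$ for all large $k$.

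**Theorem 1.1** ([10], Theorem 3.12). *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space, and let $f$ satisfy P1–P4. Then EP has a solution if and only if P5 holds.*

The main difficulty is to satisfy finitely many inequalities $f(y,x)\le0$, $y\in F$, at one point $x$ of the convex hull $\operatorname{co}F$. In [10] this is done through Ky Fan's version [7] of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, which is equivalent to Brouwer's fixed point theorem. Related solvability conditions were later studied in [2] and [9]. The KKM approach is still followed in recent work, such as [5].

It is known that Brouwer's theorem can be avoided, because the sets involved are convex. The KKM lemma for convex sets follows from Klee's intersection theorem [11], which is proved by induction and separation; see Ben-El-Mechaiekh [1]. Quah [15] also replaces a fixed point argument by separation, for a related problem in economics.

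The simplest earlier route to Theorem 1.1 that we know combines the argument of [10] with the proof of the convex KKM lemma by Granas and Lassonde [8], reproduced in [12, Theorem 1]. That proof is an induction on the number of sets. At each step it puts a norm on the span of $F$ and minimizes the largest distance to the sets over an auxiliary compact polytope. It then excludes a positive minimum by continuity and a small perturbation.

We obtain the finite step by a direct computation. If $F$ has $n$ points and $f\le M$ on $F\times F$, then for each integer $k\geq1$ there is $x\in\operatorname{co}F$ with

$$f(y,x)\le \frac{nM}{k}\qquad\text{for every } y\in F.$$

The induction runs on the accuracy parameter $k$, and its step mixes two points with weights $1-n/k$ and $n/k$. It needs no norm, distance function, minimizer, separating hyperplane, continuity or limit. The error $nM/k$ is removed by the weak compactness argument which the earlier proofs also need, in order to pass from finite to infinite sets.

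Several ingredients are borrowed. Mixing a point which satisfies one constraint with a point chosen for all the others is the perturbation used in [8], and a similar step occurs in Loomis's proof of the minimax theorem [13]. The pattern of the recursion is that of the Erdős–Szekeres bound for Ramsey numbers [6]. The remaining arguments are condensed from [10]: the construction of a recession direction, the segment argument going back to Minty [14], and the passage from a ball to all of $K$, which goes back to [3]. Our contribution is the estimate above with its one-step induction, which we have not seen elsewhere.

Section 2 proves the estimate. Section 3 proves Theorem 1.1. Section 4 illustrates the argument with variational inequalities and matrix games.

## 2 Approximate solutions of convex feasibility problems

The first lemma uses only P1, P4 and the convexity of the functions $f(x,\cdot)$.

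**Lemma 2.1.** *Let $F\subset K$ consist of $n\ge1$ points, and suppose that $f\le M$ on $F\times F$. For every integer $k\ge1$ there is $x\in\operatorname{co}F$ such that $f(y,x)\le nM/k$ for every $y\in F$.*

**Proof.** Note that $M\ge0$ by P1. We fix $M$ and argue by induction on $k$, for all such sets $F$ at once. If $k\le n$ or $n=1$, any point of $F$ will do. In particular, this covers $k=1$.

Let $k>n\ge2$. The induction hypothesis gives $p\in\operatorname{co}F$ with

$$f(y,p)\le\frac{nM}{k-1}\qquad(y\in F).$$

By convexity, $0=f(p,p)\le\max_{a\in F}f(p,a)$. Hence, by P4, some $a\in F$ satisfies $f(a,p)\le0$. The induction hypothesis, applied to $F\setminus\{a\}$, gives $q\in\operatorname{co}(F\setminus\{a\})$ with

$$f(y,q)\le\frac{(n-1)M}{k-1}\qquad(y\in F\setminus\{a\}).$$

Also $f(a,q)\le M$, by convexity. Put

$$x=\frac{k-n}{k}\,p+\frac nk\,q\in\operatorname{co}F.$$

Then $f(a,x)\le nM/k$, and for every other $y\in F$,

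$$f(y,x)\le\frac{k-n}{k}\cdot\frac{nM}{k-1}+\frac nk\cdot\frac{(n-1)M}{k-1}=\frac{nM}{k}.\qquad\square$$

From now on we use three standard facts about a reflexive Banach space [4, Chapter 3]:

1. Closed convex sets are weakly closed.
2. Bounded closed convex sets are weakly compact.
3. Every bounded sequence has a weakly convergent subsequence.

For $r>0$, write $K_r=\{x\in K:\|x\|\le r\}$.

**Corollary 2.2.** *Assume P1, P2 and P4. If $K_r\ne\emptyset$, there is $\bar x\in K_r$ such that $f(y,\bar x)\le0$ for every $y\in K_r$.*

**Proof.** By P2, the sets

$$\{x\in K_r: f(y,x)\le\varepsilon\},\qquad y\in K_r,\quad\varepsilon>0,$$

are weakly closed subsets of the weakly compact convex set $K_r$. Any finitely many of them have a common point, by Lemma 2.1 with $k$ large. Hence all of them have a common point $\bar x$. $\square$

## 3 Existence of solutions

Condition P5 serves only to select a radius.

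**Lemma 3.1.** *Assume P1, P2, P4 and P5. There is $r>0$ such that $K_r\neq\emptyset$ and, for every $x\in K_r$, some $u\in K$ satisfies $\|u\|<r$ and $f(x,u)\le0$.*

**Proof.** Otherwise, for every large integer $k$ there is $x^k\in K_k$ such that

$$f(x^k,u)>0\qquad\text{for all } u\in K \text{ with } \|u\|<k. \tag{1}$$

By P1, this forces $\|x^k\|=k$. Along a subsequence, $x^k/k$ converges weakly to some $d$.

Fix $y\in K$. The closed convex set $L=\{x\in K:f(y,x)\le0\}$ contains $y$. By (1) and P4, it also contains $x^k$ once $k>\|y\|$. It therefore contains the points $(1-1/k)y+x^k/k$ for large $k$, and so it contains their weak limit $y+d$ along the subsequence.

Thus $y+d\in K$ and $f(y,y+d)\le0$ for every $y\in K$. Applying P5 to the subsequence contradicts (1). $\square$

**Proof of Theorem 1.1.** *Necessity.* Let $x^*$ solve EP. By P4, $f(x,x^*)\le0$ for every $x\in K$. Hence P5 holds with $u^k=x^*$ for all $k$.

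*Sufficiency.* Take $r$ from Lemma 3.1 and $\bar x\in K_r$ from Corollary 2.2. By the choice of $r$, there is $u\in K$ with $\|u\|<r$ and $f(\bar x,u)\le0$. We show that $\bar x$ solves EP.

Suppose that $f(\bar x,y)<0$ for some $y\in K$. For a sufficiently small $s\in(0,1)$, the point $w=(1-s)u+sy$ lies in $K_r$, and $f(\bar x,w)<0$ by convexity. By P3, for a sufficiently small $t\in(0,1)$, the point $v=(1-t)\bar x+tw$ satisfies $f(v,w)<0$. Since $v\in K_r$, we also have $f(v,\bar x)\le0$. Therefore

$$0=f(v,v)\le(1-t)f(v,\bar x)+t\,f(v,w)<0,$$

a contradiction. $\square$

**Remark 3.2.** Assumption P3 was used only to choose $t$. Theorem 1.1 therefore remains true if P3 is weakened to upper semicontinuity at $t=0$ of the functions $t\mapsto f((1-t)x+tw,w)$ on $[0,1]$, for $x,w\in K$.

## 4 Applications

The two consequences below are illustrations, and no novelty is claimed for them. The first concerns variational inequalities.

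**Corollary 4.1.** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Let $T:K\to X^*$ satisfy, for all $x,y\in K$:*

1. *the function $t\mapsto\langle T((1-t)x+ty),y-x\rangle$ is continuous on $[0,1]$;*
2. *$\langle T(x),y-x\rangle\ge0$ implies $\langle T(y),y-x\rangle\ge0$.*

*Then some $x\in K$ satisfies $\langle T(x),y-x\rangle\ge0$ for every $y\in K$ if and only if $f(x,y)=\langle T(x),y-x\rangle$ satisfies P5. In particular, such an $x$ exists when $K$ is bounded.*

**Proof.** P1 and P2 are immediate, and P4 is condition 2. Since

$$f((1-t)x+tw,w)=(1-t)\langle T((1-t)x+tw),w-x\rangle,$$

condition 1 allows us to apply Theorem 1.1 in the form given in Remark 3.2. When $K$ is bounded, P5 is vacuous. $\square$

The second is von Neumann's minimax theorem for symmetric matrix games. It is a special case of Theorem 1.1, and Lemma 2.1 gives it directly.

**Corollary 4.2.** *If $B$ is a real skew-symmetric $n\times n$ matrix, there is a probability vector $x$ with $Bx\le0$ componentwise.*

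**Proof.** Let $F=\{e_1,\dots,e_n\}$ be the standard basis, $K=\operatorname{co}F$ and $f(x,y)=x^{\mathsf T}By$. Then $f$ is bilinear, and skew-symmetry gives P1 and P4. For each $k$, Lemma 2.1 provides a probability vector $x^k$ with

$$(Bx^k)_i=f(e_i,x^k)\le\frac nk\max_{j,l}B_{jl}\qquad(i=1,\dots,n).$$

Any cluster point of $\{x^k\}$ has the required property. $\square$
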